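\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Out}{\mathsf{O}}
\newcommand{\hY}{\hat{\mathsf{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}

\title{Block Verification for Speculative Diffusions via a Sign Flip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

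\begin{abstract}
Block verification lets a speculative sampler keep more of each draft without changing the law of its output. Soen, Husain, De Bortoli and Doucet brought it to diffusion models. Their main result is a sampler for the Gaussian residual distribution, together with the exactness of the resulting algorithm. We give a short, self-contained proof of both statements from one identity: the unnormalized residual is a reweighting of the draft with the sign of its noise flipped. The identity also shows that exact block verification does not need their residual sampler. Negating one noise vector, under a coin with an elementary probability, gives the same output law in each round. This route needs no orthogonal decomposition, Gaussian integral or root finding, in either the algorithm or its proof.
\end{abstract}

\section{Introduction}

Diffusion models generate a sample by running a long Markov chain, with one call to a large network per step \citep{ho}. Speculative sampling, first developed for language models \citep{leviathan,chen}, reduces the number of sequential calls. A cheap drafter $p$ proposes several steps, and the target model $q$ checks them in parallel. The sampler keeps a prefix of the draft and appends one corrected state. When the steps of a diffusion are checked one at a time, the correction can be a reflection of the rejected draft \citep{debortoli,hu}.

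Block verification \citep{sun} keeps longer prefixes by judging the draft as a whole. It uses the residual $\max\{0,\alpha q-p\}$, with a weight $\alpha\in(0,1]$, in two places. The total mass of the residual determines an acceptance coin, and the normalized residual supplies the correction. The main result of \citet[Sections 3.1 and 3.2]{soen} is that both can be obtained for diffusions by a reduction to one dimension, and that the resulting sampler is exact. They factor the residual density, integrate its scalar factor, and compute the coin by a second change of coordinates. For exactness they appeal to the theorem of \citet{sun}, which is stated for discrete tokens.

Our starting point is that the mass of the residual cancels. It multiplies the probability of making a correction and divides the density of that correction. Only the product matters, and a symmetry between $p$ and $q$ produces this product directly. Our contributions are as follows.
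\begin{itemize}
\item \emph{A sign-flip identity}: We express the unnormalized residual through the draft noise (Lemma~\ref{lem:flip}). The residual sampler of Soen et al., its distribution function and the mass in their coin all follow from one scalar calculation (Proposition~\ref{prop:decomposition}).
\item \emph{Block verification without a residual sampler}: The identity gives a rule that bypasses even this calculation (Table~\ref{tab:rules}). One backward induction proves that both this rule and theirs are exact, and that they have the same output law in a round (Proposition~\ref{prop:exact}).
\item \emph{The role of reflections}: We reprove their obstruction to reflection-style corrections and explain why it does not cover the sign flip (Proposition~\ref{prop:limit}).
\end{itemize}
The proofs are in the appendices. They assume no result on speculative sampling or couplings.

\paragraph{Notation.}
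We largely keep the notation of \citet{soen}. The bracket $\iv{A}$ is the indicator of $A$, $x_+=\max\{0,x\}$, and $y_{i:j}=(y_i,\dots,y_j)$. The standard normal density and distribution function on $\mathbb R$ are $\varphi$ and $\Phi$. Distributions are identified with their densities, and all functions are measurable.

\begin{table}[t]
\centering
\caption{Two rules for block verification, with indices omitted from the corrections. The rule marked $\dagger$ is due to \citet{soen}.}
\label{tab:rules}
\small
\begin{tabular}{llll}
\toprule
Rule & Coin probability $h_j$ & Correction & Numerical inversion\\
\midrule
Decomposition$^\dagger$ & $v_j/(v_j+1-\alpha_j)$ & $m^q+\sigma(\U e+\Z_\perp)$ & Yes\\
Flip & $(\alpha_j-\ell_{j+1})_+/(1-\alpha_{j+1})$ & $m^q-\sigma\Z$ & No\\
\bottomrule
\end{tabular}
\end{table}

\section{Speculative Diffusions}

\paragraph{Drafter and Target Models.}
The target is a Markov chain $\Y_{0:K}$ on $\mathbb R^d$, started from $\N(0,\Id)$, whose transitions are isotropic Gaussians with prescribed positive variances and arbitrary mean functions. This includes the Euler--Maruyama discretization of a stochastic diffusion sampler.

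Sampling proceeds in \emph{rounds}. Consider a round that starts from a committed path $\Y_{0:k}$, where $k<K$, and drafts $\gamma$ states, where $1\le\gamma\le K-k$. Within the round, index $j$ refers to position $k+j$. Given the drafts $\hY_{1:j-1}$, the drafter and target transitions are
\[
p_j=\N(m_j^p,\sigma_j^2\Id),\qquad q_j=\N(m_j^q,\sigma_j^2\Id).
\]
The next draft is $\hY_j=m_j^p+\sigma_j\Z_j$, with fresh noise $\Z_j\sim\N(0,\Id)$. The mean $m_j^p$ may also depend on anything generated in earlier rounds, including discarded drafts. Thus both the Frozen Drafter and the Free Drafter studied by \citet{soen} are covered.

\paragraph{Speculative Sampling.}
Put $\Delta_j=(m_j^p-m_j^q)/\sigma_j$. The likelihood ratios and the weights of \citet{sun} are
\begin{equation}\label{eq:weights}
\ell_j=\frac{q_j(\hY_j)}{p_j(\hY_j)}
=\exp\Bigl(-\Z_j^\top\Delta_j-\tfrac12\|\Delta_j\|^2\Bigr),
\qquad \alpha_0=1,\qquad \alpha_j=\min\{1,\alpha_{j-1}\ell_j\}.
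\end{equation}
\emph{Sample verification} accepts draft $j$ with probability $\min\{1,\ell_j\}$ and stops at the first rejection. \emph{Block verification} tosses a coin for each prefix and keeps the longest successful one (Algorithm~\ref{alg:round}). To complete that algorithm, a \emph{rule} must specify the coin probabilities $h_0,\dots,h_{\gamma-1}$, with $h_0=1$, and the corrections $\X_1,\dots,\X_\gamma$. Rounds are repeated until position $K$ is reached.

\begin{algorithm}[t]
\caption{One round of block verification}\label{alg:round}
\begin{algorithmic}[1]
\State Draft $\hY_{1:\gamma}$, evaluate the target means in parallel, and compute \eqref{eq:weights}.
\State Obtain $h_0,\dots,h_{\gamma-1}$ from the rule, and put $h_\gamma=\alpha_\gamma$.
\State Put $c_j=\iv{\eta_j<h_j}$ for $0\le j\le\gamma$, with independent $\eta_j\sim\mathrm{Unif}[0,1)$.
\State Put $\tau=1+\max\{j:c_j=1\}$ and append $\hY_{1:\tau-1}$ to the committed path.
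\State If $\tau\le\gamma$, append $\X_\tau$. Otherwise append a fresh target step, unless $k+\gamma=K$.
\end{algorithmic}
\end{algorithm}

\section{Flipped Residuals and Block Verification}

We first treat a single transition and then apply the result to a whole block.

\subsection{The Residual Distribution as a Flipped Draft}

Fix $p=\N(m^p,\sigma^2\Id)$, $q=\N(m^q,\sigma^2\Id)$ and $\alpha\in(0,1]$, and put $\Delta=(m^p-m^q)/\sigma$. The \emph{flip} of a draft $m^p+\sigma\Z$ is the point $m^q-\sigma\Z$.

\begin{lemma}\label{lem:flip}
Let $\Z\sim\N(0,\Id)$, $\hY=m^p+\sigma\Z$ and $\ell=q(\hY)/p(\hY)$. For every bounded $g$,
\begin{equation}\label{eq:flip}
\E\bigl[(\alpha-\ell)_+\,g(m^q-\sigma\Z)\bigr]=\int\bigl(\alpha q(y)-p(y)\bigr)_+\,g(y)\dd y.
\end{equation}
\end{lemma}

The reason is that flipping exchanges $p$ and $q$ (Appendix~\ref{app:flip}). The weight $(\alpha-\ell)_+$ depends on only one coordinate of $\Z$, which gives the first half of the main result of Soen et al.\ (Appendix~\ref{app:decomposition}).

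\begin{proposition}[{\citealp[Section 3.1]{soen}}]\label{prop:decomposition}
Suppose $a=\|\Delta\|>0$, and put $e=\Delta/a$ and $u_*=(\log\alpha)/a+a/2$. The residual has mass
\begin{equation}\label{eq:mass}
v=\int(\alpha q-p)_+=\alpha\Phi(u_*)-\Phi(u_*-a)>0.
\end{equation}
Its normalization $r=(\alpha q-p)_+/v$ is the law of $m^q+\sigma(\U e+\Z_\perp)$, where $\U$ and $\Z_\perp$ are independent, $\Z_\perp\sim\N(0,\Id-ee^\top)$, and $\U$ has density and distribution function
\begin{equation}\label{eq:cdf}
\psi_\alpha(u)=\frac{\bigl(\alpha\varphi(u)-\varphi(u-a)\bigr)_+}{v},
\qquad
\Psi_\alpha(u)=
\begin{cases}
\bigl(\alpha\Phi(u)-\Phi(u-a)\bigr)/v,&u<u_*,\\
1,&u\ge u_*.
\end{cases}
\end{equation}
\end{proposition}

\subsection{Block Verification}

For $0\le j<\gamma$, let $v_j$ and $r_j$ be the mass and the normalization of $(\alpha_jq_{j+1}-p_{j+1})_+$. If $\Delta_{j+1}=0$, then $v_j=0$ and $r_j$ may be any distribution. We read $0/0$ as $1$ in coin probabilities. The \emph{decomposition rule} of Soen et al.\ is
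\begin{equation}\label{eq:ruleD}
h_j=\frac{v_j}{v_j+1-\alpha_j},\qquad \X_{j+1}\sim r_j,
\end{equation}
where $v_j$ is evaluated by \eqref{eq:mass} and $\X_{j+1}$ is drawn with fresh randomness using Proposition~\ref{prop:decomposition}. Our \emph{flip rule} is
\begin{equation}\label{eq:ruleF}
h_j=\frac{(\alpha_j-\ell_{j+1})_+}{1-\alpha_{j+1}},\qquad
\X_{j+1}=m^q_{j+1}-\sigma_{j+1}\Z_{j+1}.
\end{equation}
This $h_j$ is a probability: when $\ell<\alpha\le1$, it equals $(\alpha-\ell)/(1-\alpha\ell)$, and the denominator exceeds the numerator by $(1-\alpha)(1+\ell)\ge0$. Both rules have $h_0=1$.

\begin{proposition}\label{prop:exact}
Run Algorithm~\ref{alg:round} with either rule.
\begin{enumerate}
\item[(i)] The completed path $\Y_{0:K}$ has exactly the law of the target chain.
\item[(ii)] Given the past, the sequence appended by a round has the same law under both rules.
\item[(iii)] Given the past, a round keeps at least $j$ drafts with probability $\E[\alpha_j]$, for $0\le j\le\gamma$. This is at least the corresponding probability for sample verification.
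\end{enumerate}
\end{proposition}

For the decomposition rule, parts (i) and (iii) are the second half of the main result of Soen et al. The proof (Appendix~\ref{app:exact}) rests on
\begin{equation}\label{eq:split}
\min\{p,\alpha q\}+(\alpha q-p)_+=\alpha q.
\end{equation}
Kept drafts supply the first term and corrections supply the second. For the flip rule, the latter assertion is precisely Lemma~\ref{lem:flip}, so Proposition~\ref{prop:decomposition} is never used.

\begin{remark}
The flip rule can be read as block verification with a vocabulary of two tokens, the draft and its flip. On this pair, $p$ and $q$ have weights proportional to $(1,\ell)$ and $(\ell,1)$. For $\ell<\alpha$, the residual has mass $v=(\alpha-\ell)/(1+\ell)$, all of it on the flip, and $v/(v+1-\alpha)$ equals $(\alpha-\ell)/(1-\alpha\ell)$.
\end{remark}

Soen et al.\ motivate their stochastic correction with an obstruction to deterministic ones. Its formal content is the following statement, proved in Appendix~\ref{app:limit}.

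\begin{proposition}[{\citealp[Appendix F]{soen}}]\label{prop:limit}
In the setting of Lemma~\ref{lem:flip}, suppose $\Delta\ne0$ and $\alpha<1$. Let $t$ be a bijection of $\mathbb R^d$ that multiplies Lebesgue measure by a positive constant. Given $\Z$, put $\W=\Z+\Delta$ with probability $\min\{1,\alpha\ell\}$, and $\W=t(\Z)$ otherwise. Then $\W$ does not have law $\N(0,\Id)$.
\end{proposition}

The map $t(z)=-z$ satisfies these hypotheses, but there is no conflict with Proposition~\ref{prop:exact}. The obstruction concerns a step that corrects every rejection and must produce all of $q$. Block verification needs that step to produce only $\alpha q$. The flip rule corrects some rejections, selected by a coin that inspects the rejected noise, and leaves the remaining mass $1-\alpha$ to shorter prefixes.

\section{Related Work}

\paragraph{Block Verification.}
The weights $\alpha_j$, the choice of the longest successful prefix, and the discrete form of \eqref{eq:ruleD} are due to \citet{sun}. Their proof first finds the probability of keeping each prefix and then identifies the output law. \citet{weng} treat trees by induction, viewing each subtree as a verifier for a scaled target distribution; see also \citet{univer}. Our induction hypothesis is a version of that idea for chains, and \eqref{eq:split} is the usual identity behind speculative sampling \citep{leviathan,chen}. What we add is the rule \eqref{eq:ruleF}, in which the coin for a prefix depends on the next draft. This dependence removes the residual's normalizing constant from the argument.

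\paragraph{Residuals for Diffusions.}
\citet{debortoli} and \citet{hu} use the reflection maximal coupling of \citet{bourabee} for sample verification. Lemma~\ref{lem:flip} is a weighted form of the symmetry behind that coupling. Accepting a reflected point with a ratio of residual densities appears in \citet[Algorithm 4]{oleary}, who couple Metropolis--Hastings kernels. There a failed reflection starts a rejection loop, whereas here it returns control to a shorter prefix. The orthogonal splitting in Proposition~\ref{prop:decomposition} belongs to \citet{soen}, as does the half-space observation behind our proof of Proposition~\ref{prop:limit}. Subsequent work on diffusion draft trees also projects to one dimension and samples a scalar residual \citep{bulloa,bullob}.

\section{Discussion}

Exact block verification for diffusions follows from the evenness of the noise and one induction. The argument for the flip rule uses no other Gaussian property. With $\ell_j$ defined as the density ratio, it applies whenever $p_j$ and $q_j$ are translates of the same positive even density. Examples are Gaussians with a common nonsingular covariance, Laplace noise and Student noise. For isotropic Gaussians with $\Delta\ne0$, one may also replace $-\Z$ by the usual reflection $(\Id-2ee^\top)\Z$, since it too exchanges $p$ and $q$.

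The flip rule has no numerical tolerance to choose, whereas \citet[Appendices A and J]{soen} invert \eqref{eq:cdf} by a truncated bisection. Their sampler remains useful when the correction must be independent of the rejected draft.

We do not revisit their running-time estimates, and we report no experiments. If the drafter depends on earlier rounds only through the committed path, as the Frozen Drafter does, Proposition~\ref{prop:exact}(ii) shows that the number of rounds has the same law under both rules. The Free Drafter reuses a score computed at a discarded draft. It is exact under both rules, but its speed under them may differ.

\appendix

\section{The Sign-Flip Identity}\label{app:flip}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
Put $\X=m^q-\sigma\Z$. The density of $\Z$ is even, so $\X\sim q$, $q(\X)=p(\hY)$ and $p(\X)=q(\hY)$. Hence $\ell=p(\X)/q(\X)$, and the left side of \eqref{eq:flip} is $\int q\,(\alpha-p/q)_+\,g=\int(\alpha q-p)_+\,g$.
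\end{proof}

\section{Decomposition of the Residual}\label{app:decomposition}

\begin{proof}[Proof of Proposition~\ref{prop:decomposition}]
In Lemma~\ref{lem:flip}, split the standard Gaussian $-\Z$ as $\U e+\Z_\perp$, with independent $\U\sim\N(0,1)$ and $\Z_\perp\sim\N(0,\Id-ee^\top)$. Then
\[
\ell=\exp(a\U-a^2/2)=\varphi(\U-a)/\varphi(\U).
\]
The weight $(\alpha-\ell)_+$ is a function of $\U$ alone. Reweighting therefore preserves the independence and the law of $\Z_\perp$, and replaces the density of $\U$ by $(\alpha\varphi(u)-\varphi(u-a))_+$. This function is positive exactly when $u<u_*$, so its integral up to any $u\le u_*$ is $\alpha\Phi(u)-\Phi(u-a)$. Taking $u=u_*$ gives \eqref{eq:mass}, and dividing by $v$ gives the rest.
\end{proof}

\section{Block Verification Proof}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Fix a round and condition on everything before it. We may suppose that all the corrections $\X_{1:\gamma}$ are generated, although at most one is used. Write $\E_j$ for expectation given $\hY_{1:j}$, $\X_{1:j}$ and $\eta_{0:j-1}$.

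\emph{One step.} For $j<\gamma$ and bounded $g$, both rules satisfy
\begin{equation}\label{eq:balance}
\E_j\bigl[(1-\alpha_{j+1})\,h_j\,g(\X_{j+1})\bigr]=\int(\alpha_jq_{j+1}-p_{j+1})_+\,g.
\end{equation}
For the flip rule this is Lemma~\ref{lem:flip}, since $(1-\alpha_{j+1})h_j=(\alpha_j-\ell_{j+1})_+$. For the decomposition rule, the conditioning fixes $h_j$, and $\X_{j+1}$ is independent of $\alpha_{j+1}$ and has law $r_j$ by Proposition~\ref{prop:decomposition}. Integrating \eqref{eq:split} gives $\E_j[1-\alpha_{j+1}]=1-\alpha_j+v_j$. The left side is thus $v_j\int r_jg$, as required.

\emph{One round.} Let $\Out$ be the sequence appended by the round. For a bounded function $f$ of complete paths, let $F(y_{1:i})$ be the expectation of $f$ when the target chain is continued from $(\Y_{0:k},y_{1:i})$. We prove by backward induction on $j$ that, for every $f$,
\begin{equation}\label{eq:induction}
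\E_j\bigl[F(\Out)\,\iv{\tau>j}\bigr]=\alpha_jF(\hY_{1:j}),\qquad 0\le j\le\gamma.
\end{equation}
For $j=\gamma$, the last coin succeeds with probability $\alpha_\gamma$, and any extra state is drawn from the target. This gives \eqref{eq:induction}.

Assume \eqref{eq:induction} at $j+1$. Its case $f=1$ says that $\E_{j+1}\iv{\tau\le j+1}=1-\alpha_{j+1}$. Moreover $\iv{\tau=j+1}=c_j\iv{\tau\le j+1}$, and both $c_j$ and $\X_{j+1}$ are fixed under $\E_{j+1}$. Taking this expectation first, then averaging over $\eta_j$ and using \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:exit}
\E_j\bigl[g(\X_{j+1})\,\iv{\tau=j+1}\bigr]=\int(\alpha_jq_{j+1}-p_{j+1})_+\,g
\end{equation}
for every bounded $g$. Now take $g(y)=F(\hY_{1:j},y)$, so that $F(\Out)=g(\X_{j+1})$ when $\tau=j+1$. The induction hypothesis also gives
\[
\E_j\bigl[F(\Out)\,\iv{\tau>j+1}\bigr]
=\E_j\bigl[\alpha_{j+1}\,g(\hY_{j+1})\bigr]
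=\int\min\{p_{j+1},\alpha_jq_{j+1}\}\,g.
\]
By \eqref{eq:split}, the last two displays sum to $\alpha_j\int q_{j+1}g=\alpha_jF(\hY_{1:j})$. This proves \eqref{eq:induction}.

\emph{Conclusion.} At $j=0$, \eqref{eq:induction} says that running one round and then following the target gives the same expectation of $f$ as following the target at once. This holds given the entire past, so it can be applied to each round in turn. The path is complete after at most $K$ rounds, which proves (i).

The law of $\Out$ is determined by the law of the draft, by \eqref{eq:exit} for $j<\gamma$, and by \eqref{eq:induction} at $j=\gamma$. None of these depends on the rule, which proves (ii).

Finally, $f=1$ gives $\Pr[\tau>j]=\E[\alpha_j]$. Since $\alpha_i\ge\alpha_{i-1}\min\{1,\ell_i\}$, this is at least $\E\prod_{i=1}^j\min\{1,\ell_i\}$, the probability that sample verification keeps the first $j$ drafts. This proves (iii).
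\end{proof}

\section{Limits of Correcting Every Rejection}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $\mu=\N(0,\Id)$, and let $H$ be the half-space of noise values on which $\alpha\ell\ge1$. The set $t(H)$ has positive Lebesgue measure, so $\mu(t(H))>0$. No noise in $H$ is rejected and $t$ is injective, so $\W$ can lie in $t(H)$ only through acceptance. The accepted part of $\W$ has density $\min\{\mu(w-\Delta),\alpha\mu(w)\}\le\alpha\mu(w)$. Hence $\Pr[\W\in t(H)]\le\alpha\mu(t(H))<\mu(t(H))$.
\end{proof}

\end{document}
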